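# Penalty Functions with the Trust Region Property

Claude

*Autonomous unpublished manuscript*

## Abstract

Under mild assumptions, the global minimizers of a quadratic subject to one quadratic constraint are identified by a first order condition and the semidefiniteness of one matrix. We ask which penalty functions admit such a test for every quadratic objective. We answer this question for all real-valued lower semicontinuous functions that are bounded below by a quadratic. Up to a quadratic and a convex term of a restricted kind, they are the superpositions of exact penalties of quadrics that do not cross and that satisfy a constraint qualification. We also obtain converse results for closed constraint sets and, in dimension at least two, for polynomials of superquadratic growth.

## 1 Introduction

The generalized trust region problem is

$$\min\{q(x) : c(x)=0\}, \tag{1.1}$$

where $q$ and $c$ are quadratics on $\mathbb R^n$. Assume that $c$ takes both signs and that $\nabla^2c\ne0$. Moré [11], extending work of Gay [8] and Sorensen [15], proved that a feasible $x^*$ solves (1.1) exactly when, for some $\lambda$,

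$$\nabla q(x^*)+\lambda\nabla c(x^*)=0,\qquad \nabla^2q+\lambda\nabla^2c\succeq0 .$$

Neither quadratic needs to be convex.

Tests of this form are also known for some problems

$$\min\{q(x)+R(x) : x\in\mathbb R^n\}. \tag{1.2}$$

See Nesterov and Polyak [12] and Cartis, Gould, and Toint [4] for cubic regularization, Hsia, Sheu, and Yuan [9] for other powers of the norm, and Zeng and Pong [19] for nondecreasing convex functions of $\|x\|^2$. In all these cases $R$ is a function of one quadratic. For a cubic form with quartic regularization, Cartis and Zhu [5] give a necessary test and a sufficient test, and in general the two differ.

These papers start with $R$ and derive a test. We start with the test and determine $R$.

**Definition.** The function $R$ has the *trust region property* at $(x,g)\in\mathbb R^n\times\mathbb R^n$ if one of the following holds for the quadratics $q$ with $\nabla q(x)+g=0$: either $x$ solves (1.2) for none of them, or there is a symmetric matrix $M$, independent of $q$, such that

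$$x \text{ solves (1.2)}\iff \nabla^2q+M\succeq0 .$$

We say that $R$ has the trust region property if this is true at every $(x,g)$.

For differentiable $R$ only $g=\nabla R(x)$ matters. In (1.1), if $\nabla c(x)\neq0$, then $g=\lambda\nabla c(x)$ determines $M=\lambda\nabla^2c$. Our main result is the following, where $s_+=\max\{s,0\}$.

**Theorem 1.1** *Let $R:\mathbb R^n\to\mathbb R$ be lower semicontinuous and bounded below by a quadratic. Then $R$ has the trust region property if and only if*

$$R(x)=p_0(x)+\varphi(x)+\int_\Gamma c_t(x)_+\,d\mu(t), \tag{1.3}$$

*where $p_0$ is a quadratic, $\mu$ is a $\sigma$-finite measure on a set $\Gamma$, the quadratics $c_t$ depend measurably on $t$, and the following conditions hold.*

* **(A1)** *Each $c_t$ takes both signs and has $\nabla^2c_t\ne0$. Any two of the sets $\{c_t>0\}$ are nested or disjoint.*
* **(A2)** *The function $\varphi:\mathbb R^n\to\mathbb R$ is convex, every quadratic below $\varphi$ is concave, and $\varphi$ is affine on the convex hull of each set $\{c_t=0\}$.*
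* **(A3)** *For each $x$, the set of $t$ with $c_t(x)=0$ and $\nabla c_t(x)=0$ has measure zero.*

The theorem assumes no smoothness, convexity, or coercivity of $R$. Thus the general quadratic constraints of (1.1), including the indefinite ones, can be recovered from the form of the optimality test alone. The quadrics in (1.3) may change shape with $t$, and the family may branch. The term $\varphi$ contributes nothing to $M$.

Conditions like (A1) are familiar as sufficient conditions for exact relaxations of constrained problems. They appear in the two-sided problem of Stern and Wolkowicz [16], and in the work of Yang, Anstreicher, and Burer [18], Joyce and Yang [10], Argue, Kılınç-Karzan, and Wang [1], and Arima, Kim, and Kojima [2]. The sufficiency part of Theorem 1.1 is a penalty counterpart of those results. The main contribution is necessity, where the quadrics have to be constructed from $R$.

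Section 2 collects background. Section 3 gives a multiplier rule for (1.3) and proves sufficiency, and Section 4 proves necessity. Section 5 treats constraint sets, and Section 6 contains examples and the polynomial case.

## 2 Preliminaries

A quadratic is a polynomial of degree at most two. We write $\hat x=(x,1)$ and identify a quadratic $p$ with the symmetric matrix of order $n+1$ such that $p(x)=\hat x^Tp\,\hat x$. We set

$$p[z]=z^Tpz,\qquad \langle p,Z\rangle=\operatorname{trace}(pZ),\qquad N(p)=\{z\in\mathbb R^{n+1}:p[z]=0\},$$

and use the Frobenius norm for matrices. The function $p$ is nonnegative when its matrix is positive semidefinite, and takes both signs when its matrix is indefinite. Vectors with $z_{n+1}=0$ are said to be *at infinity*.

Let $\mathbb S_{++}$ be the cone of positive definite matrices of order $n+1$. Each of its members is a positive combination of matrices $\hat y\hat y^T$. If $Z\succeq0$ has last diagonal entry $\alpha(Z)>0$, we write its last column as $\alpha(Z)(m(Z),1)$ and call $m(Z)$ the *mean* of $Z$. For a concave quadratic $r$,

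$$\langle r,Z\rangle\le\alpha(Z)\,r(m(Z)), \tag{2.1}$$

with equality if $r$ is affine.

We need two forms of the S-lemma. Part (a) is due to Yakubovich; see Pólik and Terlaky [13]. Part (b) is in Xia, Wang, and Sheu [17].

**Theorem 2.1** *Let $p$ and $c$ be quadratics, and assume that $c$ takes both signs.*

(a) *If $p\le0$ on $\{c\le0\}$, then $p\le\lambda c$ for some $\lambda\ge0$.*

(b) *If $\nabla^2c\ne0$ and $p\le0$ on $\{c=0\}$, then $p\le\lambda c$ for some $\lambda\in\mathbb R$.*

**Lemma 2.2** *If* (A1) *holds, then any two quadratics $c_s,c_t$ have a nonnegative linear combination with both coefficients nonzero. In particular, $c_s$ does not take both signs on $\{c_t=0\}$.*

**Proof.** If $\{c_s>0\}\subset\{c_t>0\}$, then Theorem 2.1(a) gives $c_s\le\lambda c_t$. If the two sets are disjoint, then $c_s\le0$ on $\{c_t\ge0\}$, which is the closure of $\{c_t>0\}$, and thus $c_s\le-\lambda c_t$. In both cases $\lambda\ne0$ because $c_s$ is positive somewhere. ∎

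We use the following elementary facts about an indefinite matrix $c$. A form that vanishes on $N(c)$ is a multiple of $c$. The points with $cz\ne0$ are dense in $N(c)$. If $c$ has rank at least three, then the points outside any given hyperplane are dense in $N(c)$. Otherwise $c=\ell_1\ell_2$ for two independent linear forms on $\mathbb R^{n+1}$, which we also view as affine functions on $\mathbb R^n$.

A *minorant* is a quadratic $p\le R$. It is a *support at $x$* if $p(x)=R(x)$, and it is *maximal* if no other minorant lies above it. The point $x$ solves (1.2) exactly when $q(x)+R(x)-q$ is a support at $x$. Hence the trust region property at $(x,g)$ says that *the supports at $x$ with gradient $g$, if there are any, have a greatest element*. When this holds, a maximal support at $x$ with gradient $g$ is that greatest element.

## 3 Global Minimizers

In this section $R$ is a real-valued function of the form (1.3) that satisfies (A1) and (A2). A *multiplier* is a measurable function $\theta:\Gamma\to[0,1]$ such that $\theta(t)\|c_t\|$ is integrable. We set

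$$p_\theta=p_0+\int_\Gamma\theta(t)\,c_t\,d\mu(t),$$

so that $p_\theta+\varphi\le R$. We first show that a minorant remains a minorant when $R$ is extended to matrices.

**Lemma 3.1** *For $Z\succeq0$ with $\alpha(Z)>0$ define*

$$G(Z)=\langle p_0,Z\rangle+\alpha(Z)\varphi(m(Z))+\int_\Gamma\langle c_t,Z\rangle_+\,d\mu(t).$$

*If $p$ is a minorant, then $\langle p,Z\rangle\le G(Z)$.*

**Proof.** The function $G$ is convex and positively homogeneous, it is lower semicontinuous by Fatou's lemma, and $G(\hat y\hat y^T)=R(y)$. Hence $G$ is finite and continuous on $\mathbb S_{++}$. By convexity it suffices to show that the open convex set

$$\Omega=\{Z\in\mathbb S_{++}:G(Z)<\langle p,Z\rangle\}$$

is empty.

We first prove that $\langle c_t,Z\rangle\ne0$ for all $Z\in\Omega$ and all $t$. By Theorem 2.1(b) and separation, the convex cone generated by the matrices $\hat y\hat y^T$ with $c_t(y)=0$ is dense in $\{Z\succeq0:\langle c_t,Z\rangle=0\}$. It therefore contains the relative interior of this set. Thus a positive definite $Z$ with $\langle c_t,Z\rangle=0$ can be written as $\sum\alpha_i\hat y_i\hat y_i^T$ with $\alpha_i>0$ and $c_t(y_i)=0$. Lemma 2.2 and (A2) give

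$$G(Z)=\sum\alpha_iR(y_i)\ge\langle p,Z\rangle ,$$

so $Z\notin\Omega$.

Now suppose that $\Omega$ is not empty. Each $\langle c_t,\cdot\rangle$ has a fixed sign on $\Omega$. Let $\theta(t)=1$ if this sign is positive and $\theta(t)=0$ otherwise. Since $G$ is finite on the open set $\Omega$, the function $\theta$ is a multiplier. On $\Omega$ the function $G$ agrees with

$$G_\theta(Z)=\langle p_\theta,Z\rangle+\alpha(Z)\varphi(m(Z)).$$

The convex set $\Omega'=\{Z\in\mathbb S_{++}:G_\theta(Z)<\langle p,Z\rangle\}$ contains $\Omega$, and by continuity $\Omega$ is both open and closed in $\Omega'$. Hence $\Omega=\Omega'$.

If $p-p_\theta\le\varphi$ everywhere, then $p-p_\theta$ is concave by (A2), and (2.1) shows that $\Omega'$ is empty. Thus $p(y)>p_\theta(y)+\varphi(y)$ for some $y$. Then $\hat y\hat y^T+\epsilon I\in\Omega'=\Omega$ for small $\epsilon>0$, and lower semicontinuity yields the contradiction

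$$R(y)\le p_\theta(y)+\varphi(y)<p(y).\qquad∎$$

**Theorem 3.2** *Let $R$ be a real-valued function of the form* (1.3) *that satisfies* (A1) *and* (A2). *A vector $x^*$ solves* (1.2) *if and only if there are a multiplier $\theta$ and a subgradient $v\in\partial\varphi(x^*)$ such that*

$$\theta(t)\,c_t(x^*)=c_t(x^*)_+\quad\text{for almost every } t, \tag{3.1}$$

$$\nabla q(x^*)+\nabla p_\theta(x^*)+v=0,\qquad \nabla^2q+\nabla^2p_\theta\succeq0. \tag{3.2}$$

**Proof.** If (3.2) holds, then $x^*$ minimizes the convex function $q+p_\theta+\varphi$. This function lies below $q+R$, and by (3.1) the two agree at $x^*$. Hence $x^*$ solves (1.2).

Conversely, let $x^*$ solve (1.2), and let $p=q(x^*)+R(x^*)-q$. The set $\Theta=\{\theta\in L^\infty(\mu):0\le\theta\le1\}$ is weak\* compact. For $y\in\mathbb R^n$ define

$$L_y(\theta)=p_0(y)+\varphi(y)-p(y)+\int_\Gamma\theta(t)\,c_t(y)\,d\mu(t)\in[-\infty,\infty).$$

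This function is weak\* upper semicontinuous on $\Theta$, because $c_t(y)_+$ is integrable and $\mu$ is $\sigma$-finite.

Take points $y_1,\dots,y_l$ and weights $\alpha_i\ge0$ with sum one, and let $Z=\sum\alpha_i\hat y_i\hat y_i^T$. The convexity of $\varphi$ and Lemma 3.1 give

$$\sup_\theta\ \sum\alpha_iL_{y_i}(\theta)\ \ge\ G(Z)-\langle p,Z\rangle\ \ge\ 0,$$

where the supremum is over the convex set of multipliers. By separation in $\mathbb R^l$, for each $\epsilon>0$ some multiplier satisfies $L_{y_i}(\theta)\ge-\epsilon$ for all $i$. Compactness now provides $\theta\in\Theta$ with $L_y(\theta)\ge0$ for every $y$. In particular $\theta(t)c_t(y)$ is integrable for every $y$, so $\theta$ is a multiplier.

We have $p\le p_\theta+\varphi\le R$, with equality at $x^*$. This gives (3.1). It also shows that $p-p_\theta$ is a quadratic below $\varphi$ that touches $\varphi$ at $x^*$. Hence $p-p_\theta$ is concave and its gradient $v$ at $x^*$ belongs to $\partial\varphi(x^*)$, which is (3.2). ∎

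As in (1.1), affine $c_t$ must be excluded. For example, on the real line

$$\xi^4=\int_0^\infty12t^2\,[(\xi-t)_++(-\xi-t)_+]\,dt .$$

The function $\xi^4-\xi^2$ has global minimizers, but (3.2) fails for this representation.

The next result is the sufficiency part of Theorem 1.1.

**Theorem 3.3** *If, in addition,* (A3) *holds, then $R$ has the trust region property.*

**Proof.** We show that any two supports at $x$ with gradient $g$ lie below a third. This is enough. Indeed, the minorants above a given support form a compact set, and one whose Hessian has maximal trace is then the greatest support.

By Theorem 3.2 we may take the two supports to be $p_\theta+a$ and $p_{\theta'}+a'$, where $a$ and $a'$ are affine supports of $\varphi$ at $x$. By (3.1) and (A3), $\theta=\theta'$ almost everywhere outside

$$\Gamma_0=\{t:c_t(x)=0,\ \nabla c_t(x)\ne0\}.$$

If $\mu(\Gamma_0)=0$, the two supports coincide, so assume that $\mu(\Gamma_0)>0$.

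For $s,t\in\Gamma_0$, the nonnegative combination in Lemma 2.2 vanishes at $x$, and hence so does its gradient. Thus $\nabla c_t(x)=\sigma_tu$ for a fixed $u\ne0$ and scalars $\sigma_t\neq0$, and the quadratics $d_t=c_t/\sigma_t$ are totally ordered.

Since the two supports have the same gradient, $a-a'=\beta d_*$ for some $\beta$, where $d_*(y)=u^T(y-x)$. If $\beta\ne0$, then $\varphi$ is not affine. The zero set of a quadratic with indefinite Hessian has convex hull $\mathbb R^n$, so (A2) then shows that every $\nabla^2c_t$ is semidefinite. Hence, if $\beta\neq0$, the function $d_*$ is comparable with every $d_t$.

The difference of the two supports is $\int d_t\,d\nu(t)$, where $\nu$ is the finite signed measure $(\theta-\theta')\sigma\,d\mu$ on $\Gamma_0$ together with mass $\beta$ at the index $*$. Equality of the gradients means that the positive and negative parts $\nu_\pm$ have the same mass $\eta$. We may assume that $\eta>0$. The difference is then $\eta^{-1}\iint(d_s-d_t)\,d\nu_+(s)\,d\nu_-(t)$, so

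$$p_{\theta'}+a'+\frac1\eta\iint_{d_s\ge d_t}(d_s-d_t)\,d\nu_+(s)\,d\nu_-(t)$$

lies above both supports. This quadratic has the form $p_{\theta''}+a''$, where $\theta''$ lies between $\theta$ and $\theta'$, and $a''$ is a convex combination of $a$ and $a'$. It is therefore a minorant, and hence a support at $x$ with gradient $g$. ∎

Condition (A3) cannot be omitted. The supports $\pm\xi_1\xi_2$ of $|\xi_1\xi_2|$ at the origin lie below no common minorant.

## 4 The Converse

We now assume that $R$ satisfies the hypotheses of Theorem 1.1 and has the trust region property. After subtracting a quadratic we may assume that $R\ge0$. We shall join maximal minorants by Lipschitz paths and obtain the $c_t$ as tangents to these paths. The construction is analogous to Thurston's description of a convex hull boundary by a bending measure on disjoint geodesics (see [6]), but uses no result from that theory.

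Define $F(\beta\hat x)=\beta^2R(x)$ for $\beta\ne0$, and extend $F$ to the vectors at infinity by taking lower limits. Then $F$ is lower semicontinuous, and $p$ is a minorant exactly when $p[z]\le F(z)$ for all $z$. The *contact set* of a minorant is

$$S(p)=\{z\in\mathbb R^{n+1}:p[z]=F(z)\}.$$

The relation $z\in S(p)$ is preserved under limits in $(z,p)$. We call $p$ *flat* if $S(p)$ contains all the vectors at infinity.

Let $\mathcal P$ be the set of minorants whose contact set spans $\mathbb R^{n+1}$. These minorants are maximal, because a semidefinite form that vanishes on a spanning set is zero.

The proof in [11] obtains a semidefinite Hessian from the fact that chords of a quadric point in almost every direction. Our first lemma reverses that argument.

**Lemma 4.1** *Let $p$ be the greatest support at $x$ with its gradient, and let $c$ be a quadratic with $S(p)\subset N(c)$ and $\nabla c(x)\ne0$. Assume that*

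$$\liminf_{e\to0,\ e/\|e\|\to w}\frac{R(x+e)-p(x+e)}{\|e\|^2}>0 \tag{4.1}$$

*for every unit vector $w$ with $\nabla c(x)^Tw\ne0$. If $c$ has rank at least three, then $S(p)=N(c)$. If $c=\ell_1\ell_2$ with $\ell_2(x)\ne0$, then $S(p)$ contains the hyperplane $\ell_2=0$.*

**Proof.** Since $S(p)$ is closed, it suffices to show that it contains every $z\in N(c)$ with $z^Tc\,\hat x\ne0$. After scaling, $z=\beta\hat x+(w,0)$, where $\|w\|=1$ and $\nabla c(x)^Tw\ne0$.

Suppose that for some $\delta\in(0,1)$ we have $(R-p)(x+e)\ge\delta\|e\|^2$ whenever $(w^Te)^2\ge(1-\delta)\|e\|^2$. Then

$$p(x+e)+(w^Te)^2-(1-\delta)\|e\|^2$$

defines a support at $x$ with the same gradient that exceeds $p$ at $x+w$. This is impossible. Hence there are $e_j\ne0$ with

$$e_j/\|e_j\|\to\pm w,\qquad (R-p)(x+e_j)/\|e_j\|^2\to0 .$$

By (4.1), the norms $\|e_j\|$ are bounded away from zero. Thus a subsequence of $\pm(x+e_j,1)/\|e_j\|$ converges to a vector $\beta'\hat x+(w,0)$ in $S(p)$. The function $\beta\mapsto c[\beta\hat x+(w,0)]$ is affine with slope $\nabla c(x)^Tw\neq0$, so $\beta'=\beta$. ∎

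To find quadratics $c$ for this lemma we use the function

$$f(Z)=\inf\Big\{\sum F(z_j):Z=\sum z_jz_j^T\Big\}.$$

The set $\{(zz^T,r):r\ge F(z),\ \|z\|^2+r=1\}$ is compact and lies in a hyperplane that misses the origin. The convex cone that it generates is therefore closed, and this cone is the epigraph of $f$. Thus $f$ is closed, convex, and positively homogeneous, and the infimum is attained when finite. Moreover, $f(\hat x\hat x^T)=R(x)$ and $f$ is finite on $\mathbb S_{++}$. It follows that

$$p\in\partial f(Z)\iff p\text{ is a minorant and } Z=\sum z_jz_j^T\text{ with } z_j\in S(p). \tag{4.2}$$

In particular, $\mathcal P$ is the set of subgradients of $f$ on $\mathbb S_{++}$.

Fix $\tau>0$. By Moreau's theorem, every symmetric matrix $Y$ can be written uniquely as

$$Y=W(Y)+\tau\pi(Y),\qquad \pi(Y)\in\partial f(W(Y)).$$

The maps $W$ and $\pi$ are Lipschitz, and $\pi$ is the gradient of a convex function; see [3, Chapter 12]. Let $O$ be the open set on which $W(Y)\in\mathbb S_{++}$. We call $c$ a *tangent at $Y$* if $c\ne0$ and, for some $E$,

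$$\pi(Y+\delta E)=\pi(Y)+\delta c+o(\delta)$$

as $\delta\to0$ through values of both signs.

**Lemma 4.2** *Let $c$ be a tangent at $Y\in O$, let $p=\pi(Y)$, and write $W(Y)=\sum z_jz_j^T$ with $z_j\in S(p)$. Then $S(p)\subset N(c)$, $\langle c,W(Y)\rangle=0$, and $c$ is indefinite. If some $z_j$ is a nonzero multiple of $\hat y$ and $\nabla c(y)\ne0$, then Lemma* 4.1 *applies at $y$.*

**Proof.** Let $r_\delta=\pi(Y+\delta E)-p$. Since $r_\delta\le0$ on $S(p)$ for both signs of $\delta$, the form $c$ vanishes on $S(p)$. Hence $\langle c,W(Y)\rangle=0$, and $c$ is indefinite because $W(Y)$ is positive definite.

We have $\langle r_\delta,W(Y+\delta E)\rangle\ge0$, so the Lipschitz bounds give

$$\sum r_\delta[z_j]=\langle r_\delta,W(Y)\rangle\ge-O(\delta^2).$$

Every term of the sum is nonpositive, and thus $r_\delta(y)\ge-L\delta^2$ for some $L>0$. Let $\gamma=\nabla c(y)^Tw\ne0$ and take $\delta=\gamma\|e\|/(2L)$. As $e\to0$ with $e/\|e\|\to w$,

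$$(R-p)(y+e)\ge r_\delta(y+e)\ge-L\delta^2+\delta\gamma\|e\|+o(\|e\|^2)=\frac{\gamma^2}{4L}\|e\|^2+o(\|e\|^2).$$

This is (4.1). Finally, $p$ is maximal, so it is the greatest support at $y$ with its gradient. ∎

We call a minorant $p$ a *leaf* if $S(p)=N(c)$ for an indefinite $c$ with $\nabla^2c\ne0$. Leaves belong to $\mathcal P$ and are not flat.

Lemma 4.2 does not immediately produce leaves, because the $z_j$ may lie at infinity or at singular points of $c$. The next lemma removes this difficulty.

**Lemma 4.3** *If $c$ is a tangent at $Y\in O$, then either $\pi(Y)$ is flat and $c$ is affine, or $\pi(Y)$ is a leaf with contact set $N(c)$.*

**Proof.** Let $O'$ be the set of $Y\in O$ such that $\pi(Y)$ is not flat and no $d\ne0$ satisfies

$$\langle d,W(Y)\rangle=0,\qquad N(d)\subset S(\pi(Y)). \tag{4.3}$$

The set $O'$ is open. Indeed, limits of flat minorants are flat. If $Y_j\to Y\in O$ and unit matrices $d_j\to d$ satisfy (4.3) at $Y_j$, then $\langle d,W(Y)\rangle=0$, so $d$ is indefinite. Each $z\in N(d)$ with $dz\ne0$ is a limit of points of $N(d_j)$, and thus $d$ satisfies (4.3) at $Y$.

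For $Y\notin O'$ the conclusion follows from $S(\pi(Y))\subset N(c)$. It remains to prove that $\pi$ is locally constant on $O'$. By Rademacher's theorem it suffices to show that there is no tangent at a point of $O'$ where $\pi$ is differentiable.

We use the following principle twice. Let $V$ be a locally Lipschitz vector field on $O'$ such that $\langle c,V(Y)\rangle=0$ for every tangent $c$ at every point $Y$ of differentiability. Then $\pi$ is constant along the integral curves of $V$. To see this, note that $D\pi$ is symmetric, so $D\pi\,V=0$ almost everywhere. The flow of $V$ is locally bi-Lipschitz and preserves null sets. Fubini's theorem gives the assertion for almost every initial point, and continuity gives it for all.

Let $c$ be a tangent at a point of differentiability $Y\in O'$. Write $p=\pi(Y)$, $W=W(Y)$, and $m=m(W)$. In a decomposition (4.2) of $W$, let the $y_j$ be the points of $\mathbb R^n$ that correspond to the vectors $z_j$ not at infinity. Then $m$ is a convex combination of the $y_j$.

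*Step 1: $c(m)=0$.* Since $Y\in O'$, we have $S(p)\ne N(c)$. If $c$ has rank at least three, Lemmas 4.1 and 4.2 force $\nabla c(y_j)=0$ for all $j$. Then $c\,\hat y_j=0$, and hence $c\,\hat m=0$. If $c=\ell_1\ell_2$, the same lemmas show that one factor vanishes at all the $y_j$, since otherwise $S(p)$ would contain both hyperplanes. In either case $c(m)=0$.

*Step 2: $c\,\hat m=0$.* An indefinite $d$ with $N(d)\subset S(p)$ would be a multiple of $c$, so there is no such $d$. Hence $W'+\tau p\in O'$ for every $W'\in\mathbb S_{++}$ with $p\in\partial f(W')$.

By Step 1, the principle applies to the field $\hat m\hat m^T$, where $m$ is regarded as a function of $Y$. Along the integral curve that starts at $W'+\tau p$, the map $\pi$ remains equal to $p$. The map $W$ therefore takes the values $W'+s\hat y\hat y^T$, where $y=m(W')$, because this motion does not change the mean. By the preceding paragraph and the closedness of the graph of $\partial f$, the curve stays in $O'$ for all $s\ge0$. Thus

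$$f(W'+s\hat y\hat y^T)=\langle p,W'+s\hat y\hat y^T\rangle,\qquad s\ge0 .$$

Dividing by $s$ and letting $s\to\infty$, we obtain $R(y)=p(y)$.

Apply this to $W'=\epsilon W+(1-\beta)\hat u\hat u^T+\beta\hat v\hat v^T$, where $\hat u,\hat v\in S(p)$ and $0\le\beta\le1$, and let $\epsilon\to0$. We conclude that $\{y:R(y)=p(y)\}$ is convex.

Only the case $c=\ell_1\ell_2$ needs attention. Suppose that $\ell_2(y_j)\ne0$ for some $j$. Then $S(p)$ contains the hyperplane $\ell_2=0$, which is not at infinity because $p$ is not flat. By convexity, $R=p$ on an open set, contrary to $S(p)\subset N(c)$. The same argument applies to $\ell_1$. Hence both factors vanish at every $y_j$, and $c\,\hat m=0$.

*Step 3: $c=0$.* For $v\in\mathbb R^n$ let $B=(v,0)\,e_{n+1}^T$, so that $B^2=0$. Step 2 gives $cWe_{n+1}=0$, so the principle applies to the field $BW(\cdot)+W(\cdot)B^T$. It shows that $p$ is a subgradient at $(I+sB)W(I+sB)^T$ for all small $s$. By (4.2), this matrix is orthogonal to $c$. The coefficient of $s^2$ gives $v^T\nabla^2c\,v=0$. Thus $\nabla^2c=0$, and together with $c\,\hat m=0$ this yields $c=0$, a contradiction. ∎

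A leaf divides $\mathcal P$ into two sides. Let $p$ be a leaf with $S(p)=N(c)$, and let $p'\in\mathcal P$ be different from $p$. Theorem 2.1(b) gives

$$p'-p\le\lambda c. \tag{4.4}$$

Since $p'$ is maximal, $p'>p$ somewhere. Thus $\lambda\ne0$, and $c$ has the sign of $\lambda$ at every point where $p'>p$. We call this sign the *side* of $p'$. It is locally constant on $\mathcal P\setminus\{p\}$. Also,

$$p'\in\partial f(Z)\quad\Longrightarrow\quad\lambda\langle c,Z\rangle\ge\langle p'-p,Z\rangle\ge0. \tag{4.5}$$

Fix $p_0\in\mathcal P$, and take it to be flat if $\mathcal P$ has a flat member. For each leaf $p\ne p_0$ choose $c_p$ of unit norm, with $S(p)=N(c_p)$, so that $p_0$ is on the negative side. For $p'\in\mathcal P$ let $\Gamma(p')$ be the set of leaves, other than $p_0$ and $p'$, that have $p'$ on their positive side. Let $\mathcal H^1$ be one-dimensional Hausdorff measure on the space of quadratics.

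**Lemma 4.4** *For $p'\in\mathcal P$, the set $\Gamma(p')$ is measurable and has finite measure, and $p\mapsto c_p$ is measurable on it. Define*

$$b(p')=\int_{\Gamma(p')}c_p\,d\mathcal H^1(p),\qquad a(p')=p'-p_0-b(p').$$

*Then $a(p')$ is affine, and it is zero if $p_0$ is not flat. If $p_i\in\partial f(Z_i)$ with $Z_i\in\mathbb S_{++}$ for $i=1,2$, then*

$$\langle a(p_2)-a(p_1),Z_2-Z_1\rangle\ge0. \tag{4.6}$$

**Proof.** Let $Y_i=Z_i+\tau p_i$. For $0\le s\le1$ let $Y(s)=(1-s)Y_1+sY_2$, and define $Z(s)$ similarly. Write $p(s)=\pi(Y(s))$ and $W(s)=W(Y(s))$. Monotonicity of $\partial f$ gives

$$
\begin{aligned}
0&\le(1-s)\langle p(s)-p_1,W(s)-Z_1\rangle+s\langle p(s)-p_2,W(s)-Z_2\rangle\\
&=-\tau^{-1}\|W(s)-Z(s)\|^2+s(1-s)\langle p_2-p_1,Z_2-Z_1\rangle .
\end{aligned}
$$

Hence, for all small $\tau$, the segment $Y(\cdot)$ lies in $O$, and $p(\cdot)$ is a Lipschitz path in $\mathcal P$ from $p_1$ to $p_2$.

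By Lemma 4.3, the set of $s\in(0,1)$ where the derivative $\dot p(s)$ exists and is nonzero splits into two measurable parts. On the first part $I_1$, the minorant $p(s)$ is flat and $\dot p(s)$ is affine. On the second part $I_2$, the minorant $p(s)$ is a leaf with contact set $N(\dot p(s))$.

The area formula [7, Section 3.3] shows that $\mathcal H^1$-almost every $p$ has finitely many preimages, all in $I_1\cup I_2$, and that

$$\int_{I_2}\dot p(s)\,ds=\int\ \sum_{s\in I_2,\ p(s)=p}\frac{\dot p(s)}{\|\dot p(s)\|}\ d\mathcal H^1(p),$$

with a measurable integrand on the right.

Consider such a $p$ that is a leaf different from $p_0,p_1,p_2$. Each term of the sum is $\pm c_p$. Evaluate $p(s+\delta)-p=\delta\dot p(s)+o(\delta)$ at a point where $c_p>0$ and at a point where $c_p<0$. This shows that the path crosses from the negative to the positive side when the term is $c_p$, and in the opposite direction when it is $-c_p$. Between crossings the side is constant. The sum is therefore

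$$c_p\,\big(1_{\Gamma(p_2)}(p)-1_{\Gamma(p_1)}(p)\big).$$

Since $\Gamma(p_0)$ is empty, the choice $p_1=p_0$ proves the assertions on measurability and finiteness. In general we obtain

$$a(p_2)-a(p_1)=\int_{I_1}\dot p(s)\,ds .$$

The right side is affine, and it is zero if $\mathcal P$ has no flat member. Since $a(p_0)=0$, this proves the assertions on $a(p')$. Finally, $\langle\dot p(s),Y_2-Y_1\rangle\ge0$ because $\pi$ is monotone. Integrating over $I_1$ and letting $\tau\to0$ gives (4.6). ∎

**Proof of necessity in Theorem 1.1.** Let $\Gamma$ be the union of the sets $\Gamma(p')$, and let $\mu$ be the restriction of $\mathcal H^1$ to $\Gamma$. Sides are locally constant, so a countable dense set of $p'$ gives the same union. Thus $\Gamma$ is measurable, $\mu$ is $\sigma$-finite, and $p\mapsto c_p$ is measurable.

We first verify (A1). For distinct $p,p'\in\Gamma$, adding the two inequalities (4.4) gives

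$$\lambda c_p+\lambda'c_{p'}\ge0,\qquad\lambda\lambda'\ne0 .$$

If the coefficients have opposite signs, the sets $\{c_p>0\}$ and $\{c_{p'}>0\}$ are nested. If both are negative, the sets are disjoint. If both are positive, choose $Z_0\in\mathbb S_{++}$ with $p_0\in\partial f(Z_0)$. By (4.5), the combination has a nonpositive inner product with $Z_0$. It is therefore zero, and the sets are again disjoint.

We next obtain (1.3). Define the closed convex function

$$J(Z)=\int_\Gamma\langle c_p,Z\rangle_+\,d\mu(p).$$

If $Z\in\mathbb S_{++}$ and $p'\in\partial f(Z)$, then (4.5) gives $J(Z)=\langle b(p'),Z\rangle$. Since $J\ge\langle b(p'),\cdot\rangle$ everywhere, $J$ is finite on $\mathbb S_{++}$ and $b(p')\in\partial J(Z)$.

Let $\kappa=f-\langle p_0,\cdot\rangle-J$ on $\mathbb S_{++}$. Along a segment with direction $E$, the function $\kappa$ is Lipschitz, and its derivative at almost every $Z$ is $\langle a(p'),E\rangle$ with $p'\in\partial f(Z)$. By (4.6), $\kappa$ is convex. Since $a(p')$ is affine, $\kappa(Z)$ depends only on the last column of $Z$. Homogeneity then gives a convex $\varphi:\mathbb R^n\to\mathbb R$ such that

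$$f(Z)=\langle p_0,Z\rangle+\alpha(Z)\varphi(m(Z))+J(Z) \tag{4.7}$$

on $\mathbb S_{++}$. A closed convex function is continuous along segments that start in the interior of its domain [14, Theorem 7.5]. Hence (4.7) holds for all $Z\succeq0$ with $\alpha(Z)>0$, and $Z=\hat x\hat x^T$ gives (1.3).

For (A2), let $p\in\Gamma$ and let $Z=\sum\alpha_i\hat y_i\hat y_i^T$ be a convex combination with $c_p(y_i)=0$. Then $f(Z)=\sum\alpha_iR(y_i)$ by (4.2), and $J(Z)=\sum\alpha_iJ(\hat y_i\hat y_i^T)$ by Lemma 2.2. Thus (4.7) gives $\varphi(\sum\alpha_iy_i)=\sum\alpha_i\varphi(y_i)$, so $\varphi$ is affine on the convex hull of $\{c_p=0\}$.

Now let $r\le\varphi$ be a quadratic. If $p_0$ is not flat, then $\varphi=0$ and $r$ is concave. If $p_0$ is flat, then $p_0+r$ is a minorant and $F$ agrees with $p_0$ at infinity, so $r$ is again concave.

For (A3), suppose that $c_p$ and $c_{p'}$ both vanish at $x$ together with their gradients. Then $p$ and $p'$ are supports at $x$, and (4.4) shows that they have the same gradient there. Both are maximal, so $p=p'$. The set in (A3) thus has at most one point, and a point has measure zero. ∎

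## 5 Constraints

The definition in Section 1 also applies, for $x\in K$, to the indicator function of a closed set $K$. Lemma 4.1 and its proof remain valid in this setting. They show that every constraint with the trust region property is made of quadrics.

**Theorem 5.1** *Let $K\subset\mathbb R^n$ be closed and nonempty. If its indicator function has the trust region property at every $(x,g)$ with $x\in K$ and $g\ne0$, then the complement of $K$ is a union of pairwise disjoint sets $\{c_i>0\}$, where each $c_i$ is a quadratic that takes both signs. The converse holds if $\nabla^2c_i\ne0$ for all $i$.*

**Proof.** We begin with an observation. Let $c$ take both signs, be positive on an open ball with center $y$, and be nonpositive at a boundary point $x$ of the ball. Then $c(x)=0$ and $\nabla c(x)$ is a positive multiple of $y-x$. Indeed, $x$ minimizes $c$ on the closed ball, and $\nabla c(x)=0$ would imply $c\ge0$.

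For $y\notin K$ choose a nearest point $x\in K$. The quadratic $\|x-y\|^2-\|\cdot-y\|^2$ is a support at $x$. Let $c_y$ be the greatest support with the same gradient. Then $c_y(y)>0$, $c_y\le0$ on $K$, and $c_y$ takes both signs. The hypotheses of Lemma 4.1 hold with $p=c=c_y$. In both cases of that lemma the contact set spans $\mathbb R^{n+1}$, so $c_y$ is maximal.

We claim that $\{c_y=0\}\subset K$. This is immediate if the rank is at least three. If $c_y=\ell_1\ell_2$ with $\ell_2(x)\ne0$ and $\ell_2$ not constant, we apply Lemma 4.1 a second time at a point where $\ell_2=0$ and $\ell_1\ne0$.

In the remaining case $c_y$ is affine and flat, so every minorant is concave. Suppose that $c_y(v)=0$ for some $v\notin K$. If $c_v$ is not affine, its zero set lies in $K$, so $c_v$ is positive on the half-space $\{c_y>0\}$. This is impossible for a concave quadratic that is not affine. If $c_v$ is affine, then $-c_yc_v$ is a minorant and hence concave, so $\nabla c_v$ is a positive multiple of $\nabla c_y$. Then $c_v(x)=c_v(v)>0$, contrary to $x\in K$. This proves the claim.

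If $c_v(y)>0$, the claim shows that $c_v$ is positive on the open ball with center $y$ and radius $\|x-y\|$. By the observation and maximality, $c_v$ is a positive multiple of $c_y$. Thus any two of the sets $\{c_y>0\}$ are equal or disjoint, and they cover the complement of $K$.

For the converse, let $p$ be a support at $x$ with gradient $g\ne0$. Then $p$ is positive on a small open ball that has $x$ on its boundary and inner normal $g$ there. This ball lies in one set $\{c_i>0\}$, and $i$ depends only on $(x,g)$. Disjointness implies that $\{c_i=0\}\subset K$, so Theorem 2.1(b) gives $p\le\lambda c_i$. By the observation, $\lambda$ is the positive number with $\lambda\nabla c_i(x)=g$. Hence $\lambda c_i$ is the greatest support. ∎

## 6 Examples

If $c$ takes both signs and $\nabla^2c\ne0$, then the exact penalty $\rho|c|$ has the form (1.3), with mass $\rho>0$ at each of $c$ and $-c$. At a feasible point, Theorem 3.2 is then the test for (1.1) with $|\lambda|\le\rho$.

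A branching family is obtained from $\sum\rho_i(r_i^2-\|x-y_i\|^2)_+$, where $\rho_i>0$ and the finitely many open balls are pairwise nested or disjoint. Every convex Lipschitz function has only concave quadratics below it. Thus, if each ball lies in an orthant, we may add $\varphi(x)=\|x\|_1$ and keep the trust region property.

For a family that changes shape, let $a$ be a positive definite quadratic form and let $b$ be any quadratic with $b(0)\le0$. For $t>0$, the quadratic $c_t=a+tb-t^2$ is positive at $x$ exactly when

$$t<t(x)=\tfrac12\Big(b(x)+\sqrt{b(x)^2+4a(x)}\Big).$$

We discard those $t$ for which $c_t$ is nowhere positive, and at most one $t$ for which it is affine. Then (A1) and (A3) hold for Lebesgue measure. Hence

$$R=\int_0^\infty(c_t)_+\,dt=\tfrac1{12}\Big(b^3+6ab+(b^2+4a)^{3/2}\Big)$$

has the trust region property, with $M=t(x)\nabla^2a+\frac12t(x)^2\nabla^2b$. The choice $b=0$ is cubic regularization. If $b$ is a nonsingular indefinite form, the quadrics pass from ellipsoids to hyperboloids.

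Polynomials of superquadratic growth allow no change of shape.

**Theorem 6.1** *Let $n\ge2$, and let $R$ be a polynomial with $R(x)/\|x\|^2\to\infty$ as $\|x\|\to\infty$. Then $R$ has the trust region property if and only if $R=p_0+h(c)$, where $p_0$ is a quadratic, $c$ is a strictly convex quadratic, and $h$ is a polynomial that is convex on the range of $c$.*

**Proof.** For sufficiency we may take $c(x)=\|x\|^2$. Theorem 3.3 then applies because

$$h(s)=h(0)+h'(0)s+\int_0^\infty(s-t)_+\,h''(t)\,dt,\qquad s\ge0 .$$

For necessity we use the construction of Section 4. The growth condition excludes contact at nonzero vectors at infinity. Hence $\varphi=0$ and each set $\{c_p=0\}$ is an ellipsoid. The polynomial $R-p$ and its gradient vanish on this ellipsoid, and thus, since $n\ge2$, at every complex zero of $c_p$.

Let $p$ and $p'$ be distinct members of $\Gamma$, and let $X\subset\mathbb C^n$ be the set of common zeros of $c_p$ and $c_{p'}$. The quadratic $r=p'-p$ takes both signs by maximality, and

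$$X\subset L=\{x\in\mathbb C^n:r(x)=0,\ \nabla r(x)=0\}.$$

Suppose that $X$ is not empty. Then $X$ has dimension at least $n-2$. The set $L$ is the complexification of a real affine subspace, of dimension at most $n-2$ because $r$ takes both signs. Hence $X=L$ contains a real point. At this point $p$ and $p'$ are maximal supports with the same gradient, so $p=p'$. This contradiction shows that $X$ is empty.

After an affine change of variables, $\{c_p=0\}$ is the unit sphere. On each great circle, $c_{p'}$ is a real trigonometric polynomial without complex zeros, and is therefore constant. Hence every $c_{p'}$ is an affine function of $\|x\|^2$. By (1.3), $R-p_0=h(\|x\|^2)$ with $h$ convex on $[0,\infty)$. Restricting to a line through the origin shows that $h$ is a polynomial. ∎

In particular, let $n\ge2$, $\sigma>0$, and let $T$ be a cubic form. Then $T(x)+\sigma\|x\|^4$ has the trust region property exactly when $\|x\|^2$ divides $T$. For every other $T$, the two tests in [5] cannot be replaced by a single test $\nabla^2q+M(x)\succeq0$ that is exact at stationary points for all quadratics $q$.

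## 7 Concluding Remarks

Theorem 1.1 concerns real-valued penalties, and Theorem 5.1 concerns pure constraints. We have not classified general extended-valued functions, which combine the two.

The trust region property also asks for one matrix at each pair $(x,g)$. Moré's theorem covers, in addition, points with $\nabla c(x)=0$, where the multiplier remains free and the test involves a pencil. Theorem 3.2 has the same generality, since it does not use (A3). We do not know which penalty functions are obtained if a free multiplier is allowed at every point.
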